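\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\Proj}{Proj}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ri}{ri}

\title{The exact nonconvexity threshold of a\\ Dykstra-type projection algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
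The Dykstra-type algorithm of Wang and Pong projects a point onto $\bigcap_{i=1}^\ell A_i^{-1}C_i$ by visiting the convex sets $C_i$ cyclically. It is Dykstra's algorithm when every $A_i=I$. We determine how much nonconvexity this method tolerates. For arbitrary closed sets, we attach to each step a curvature ratio in $[0,1]$. The ratio vanishes for convex sets, and for the constraint ``rank at most $r$'' it equals $\sigma_{r+1}/\sigma_r$ of the matrix being projected. If the upper limit of these ratios is less than
\[
\tau_\ell=\sin^2\frac{\pi}{2\ell},
\]
then the nonconvex problem has a unique global solution and the iterates converge to it. No constraint qualification is needed, and $\tau_\ell$ is optimal for every $\ell\ge2$. In its proximal form, Dykstra's algorithm converges for all $\ell$-tuples of $\rho$-weakly convex functions if and only if $\rho<\tau_\ell$, although the problem is strongly convex whenever $\rho<1/\ell$. The same constant is the exact threshold for a solution to be guaranteed to attract nearby runs. Below the threshold, we prove linear convergence for nonconvex $C^{1,1}$-cone reducible sets when the dual iterates are bounded and strict complementarity holds.
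\end{abstract}

\noindent\textbf{Key words.} Dykstra's projection algorithm, nonconvex best approximation, weak convexity, cone reducibility, linear convergence

\smallskip
\noindent\textbf{MSC codes.} 90C26, 90C30, 65K10, 49J52

\section{Introduction}

Let $\ell\ge2$. For $i=1,\ldots,\ell$, let $C_i\subseteq\R^{m_i}$ be a closed set and $A_i\in\R^{m_i\times n}$ a nonzero matrix. Given $\bar v\in\R^n$, the best approximation problem in multi-set split feasibility settings \cite{WP} is
\begin{equation}\label{BA}
\min_{x\in\R^n}\ \tfrac12\|x-\bar v\|^2\quad\text{s.t.}\quad A_ix\in C_i,\ \ i=1,\ldots,\ell .
\end{equation}
It is the case of indicator functions in the problem
\begin{equation}\label{P}
\min_{x\in\R^n}\ F(x):=\tfrac12\|x-\bar v\|^2+\sum_{i=1}^\ell f_i(A_ix),
\end{equation}
where each $f_i$ is proper and closed. We assume throughout that $\dom F\neq\emptyset$, but we do not assume convexity. Nonconvex instances are common. In system identification, for example, several Hankel matrices built from $x$ are required to have low rank \cite{LMPT}.

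For convex sets and $A_i=I$, Dykstra's algorithm solves \eqref{BA} whenever the problem is feasible \cite{BD}. The algorithm is block coordinate descent on the dual problem \cite{GM,Han}, and it extends to convex functions \cite{Pang}. Wang and Pong \cite{WP} used the dual viewpoint to accommodate general $A_i$. They also introduced $C^{1,\alpha}$-cone reducibility and derived convergence rates for convex sets with this property. Further quantitative results in the convex case are given in \cite{Park,Pinto}.

For nonconvex sets the interpretation as dual descent is lost, because the dual function sees only the convex hulls of the $C_i$. The local theory of nonconvex alternating projections \cite{LLM} yields a feasible point, which need not be the nearest one. The software of \cite{PH} for projecting onto nonconvex intersections comes without guarantees. The closest published result that we know concerns $\ell=2$ and $A_i=I$. There the algorithm composes the two maps $I-\prox_{f_i}$. By \cite{BMW}, these maps are averaged if the $f_i$ are $\rho$-weakly convex with $\rho<1/2$, so the iteration converges whenever it has a fixed point. This argument is specific to two terms. In other directions, \cite{HTTW} treats one nonconvex function under affine constraints, and \cite{SS} treats smooth nonconvex summands by a randomized gradient variant of dual coordinate ascent.

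In this paper we find the exact amount of nonconvexity that the unmodified cyclic algorithm tolerates, for every $\ell$ and uniformly in the $A_i$. It is
\begin{equation}\label{tau}
\tau_\ell:=\sin^2\frac{\pi}{2\ell};\qquad \tau_2=\frac12,\quad \tau_3=\frac14,\quad \tau_\ell\sim\frac{\pi^2}{4\ell^2}.
\end{equation}
We measure nonconvexity by the \emph{curvature ratio} of a step (Definition~\ref{def-kappa}). A projection has ratio at most $\rho$ if it remains a projection when its residual is stretched by the factor $1/\rho$. Our results are as follows.
\begin{itemize}
\item For arbitrary closed sets or functions, a run whose ratios have upper limit less than $\tau_\ell$ converges to the unique \emph{global} solution (Theorem~\ref{thm-main}). As in the theorem of Boyle and Dykstra, there is no constraint qualification. With rank-one constraints, a run can cycle while all its ratios equal $\tau_\ell$ (Example~\ref{ex-rank}).
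\item This condition on the run yields two sharp conditions on the data. First, the algorithm converges for all $\rho$-weakly convex data if and only if $\rho<\tau_\ell$ (Theorem~\ref{thm-weak}). Since \eqref{P} is strongly convex for $\rho<1/\ell$, the cyclic method loses a factor of order $\ell$. Second, a solution of \eqref{BA} with a bounded multiplier set attracts all nearby runs if the ratios near it are bounded by a number less than $\tau_\ell$. This is false for every larger constant (Theorem~\ref{thm-attract} and Example~\ref{ex-smooth}).
\item For bounded dual iterates, the linear rate of \cite{WP} extends to nonconvex $C^{1,1}$-cone reducible sets in the whole range below $\tau_\ell$. For convex $C^{1,\alpha}$-cone reducible sets, the same proof raises the primal exponent of \cite{WP} from $\frac{\alpha^2}{2(1-\alpha)}$ to $\frac{1+\alpha}{2(1-\alpha)}$ (Theorem~\ref{thm-rate}).
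\end{itemize}

The proofs start from the energy identity of Boyle and Dykstra \cite{BD}. Without convexity this energy need not decrease. We add a multiple of a hypomonotonicity inequality and study the resulting quadratic form by Fourier analysis. This follows the multiplier method of control theory \cite{ZF}, which was brought to optimization in \cite{LRP}. The new ingredients are a trigonometric inequality, which shows that the multiplier $1/(\ell-2)$ loses nothing, and a continuation argument that makes a priori bounds on the iterates unnecessary.

Section~\ref{sec2} describes the algorithm and the curvature ratio. Section~\ref{sec3} proves the energy estimate. Section~\ref{sec4} contains the convergence theorems and the matching examples, and section~\ref{sec5} derives the rates.

\section{Notation and preliminaries}\label{sec2}

We write $\|\cdot\|$ for the Euclidean norm and for the operator norm of a linear map. Spaces of matrices carry the Frobenius norm, and $\sigma_1\ge\sigma_2\ge\cdots$ denote singular values. For a proper closed function $h$, the set of minimizers of $h+\frac12\|\cdot-w\|^2$ is $\prox_h(w)$. We call $h$ \emph{$\rho$-weakly convex} if $h+\frac\rho2\|\cdot\|^2$ is convex. For a closed set $C$, we denote by $\delta_C$ its indicator function, by $\Proj_C=\prox_{\delta_C}$ the projection, and by $\N_C$ the limiting normal cone. The graph of $\N_C$ is closed, and $z\in\Proj_C(w)$ implies $w-z\in\N_C(z)$; see \cite[Chapter~6]{RW}. Tuples are written in boldface, as in $\bm y=(y_1,\ldots,y_\ell)$.

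\begin{algorithm}[Dykstra-type algorithm for \eqref{P}]\label{alg}\leavevmode
\begin{enumerate}[\textbf{Step} 1.]
\item Choose $\bm y^0$. Set $\gamma_i=\|A_i\|^2$, $x^0=\bar v-\sum_iA_i^Ty_i^0$ and $t=0$.
\item Set $x_0^{t+1}=x^t$. For $i=1,\ldots,\ell$, compute
\begin{align*}
z_i^{t+1}&\in\prox_{\gamma_if_i}(\gamma_iy_i^t+A_ix_{i-1}^{t+1}),\\
y_i^{t+1}&=y_i^t+\gamma_i^{-1}(A_ix_{i-1}^{t+1}-z_i^{t+1}),\\
x_i^{t+1}&=x_{i-1}^{t+1}-A_i^T(y_i^{t+1}-y_i^t).
\end{align*}
\item Set $x^{t+1}=x_\ell^{t+1}$, increase $t$ by one and return to Step 2.
\end{enumerate}
\end{algorithm}

A \emph{run} is any infinite sequence generated in this way, with arbitrary selections of proximal points. The \emph{standard start} is $\bm y^0=0$. With this start and $f_i=\delta_{C_i}$, Algorithm~\ref{alg} is the method of \cite{WP}.

\begin{definition}[curvature ratio]\label{def-kappa}
For $z\in\dom f_i$ and $y\in\R^{m_i}$, let $\kappa_i(z,y)$ be the least $\rho\ge0$ such that
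\begin{equation}\label{curv}
f_i(z')\ge f_i(z)+\ip{y}{z'-z}-\frac{\rho}{2\gamma_i}\|z'-z\|^2\quad\text{for all }z',
\end{equation}
with $\kappa_i(z,y)=\infty$ if there is none. The \emph{curvature ratios} of a run are $\kappa_i^t:=\kappa_i(z_i^t,y_i^t)$.
\end{definition}

The argument of the proximal mapping that produced $z_i^t$ is $w=z_i^t+\gamma_iy_i^t$. Hence $\kappa_i^t\le1$ in every run.

\begin{example}\label{ex-kappa}\leavevmode
\begin{enumerate}[(i)]
\item If $\gamma_if_i$ is $\rho$-weakly convex, then $\gamma_iy_i^t+\rho z_i^t$ is a subgradient of the convex function $\gamma_if_i+\frac\rho2\|\cdot\|^2$ at $z_i^t$. Thus $\kappa_i^t\le\rho$.
\item If $f_i=\delta_{C_i}$ and $\rho>0$, then $\kappa_i(z,y)\le\rho$ if and only if $z\in\Proj_{C_i}(z+\gamma_iy/\rho)$. The bound $\kappa_i^t\le\rho$ can therefore be tested with one more projection.
\item If $C_i$ has reach at least $R$, then $\kappa_i(z,y)\le\gamma_i\|y\|/R$ for $y\in\N_{C_i}(z)$, by \cite[Theorem~4.8]{Fed}.
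\item Let $C_i$ consist of the matrices of rank at most $r$. If $z$ has rank $r$ and $y\in\N_{C_i}(z)$, then (ii) and the Eckart--Young theorem give $\kappa_i(z,y)=\gamma_i\sigma_1(y)/\sigma_r(z)$. In particular, $\kappa_i^t=\sigma_{r+1}(w)/\sigma_r(w)$ when $\sigma_r(w)>0$.
\end{enumerate}
\end{example}

We call $(\rho_1,\ldots,\rho_\ell)\in[0,\infty)^\ell$ \emph{subcritical} if
\begin{equation}\label{subcrit}
\max_i\rho_i<\tau_\ell\qquad\text{or}\qquad\sum_i\rho_i<\frac1\ell .
\end{equation}
The first condition is our main concern. The second is useful when only a few terms are nonconvex. We have $2\tau_2=1$, and $\ell\tau_\ell\le\pi^2/(4\ell)<1$ for $\ell\ge3$. So a subcritical vector satisfies $\max_i\rho_i<1/2$ and $\sum_i\rho_i<1$.

We close this section with the conventions used in the proofs. Replacing $A_i,f_i,z_i^t,y_i^t$ by $A_i/\sqrt{\gamma_i}$, $f_i(\sqrt{\gamma_i}\,\cdot)$, $z_i^t/\sqrt{\gamma_i}$, $\sqrt{\gamma_i}\,y_i^t$ turns a run into a run. It changes neither $F$, nor $x_i^t$, nor the ratios. \emph{In all proofs we therefore take $\gamma_i=1$.}

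We number the steps by $k=t\ell+i$ and write $(x_k,y_k,z_k)=(x_i^{t+1},y_i^{t+1},z_i^{t+1})$, with $x_0=x^0$ and $y_{i-\ell}=y_i^0$. Data indexed by $i$ are extended with period $\ell$. Put $B_k=(I-A_kA_k^T)^{1/2}$ and
\[
W_k=\{k-\ell+1,\ldots,k\},\qquad d_k=y_k-y_{k-\ell},\qquad s_k=-B_kd_k,\qquad \Delta_k^2=\sum_{j\in W_k}\|d_j\|^2 .
\]
Step 2 says that $d_k=A_kx_{k-1}-z_k$ and $x_k-x_{k-1}=-A_k^Td_k$. Consequently
\begin{equation}\label{basic}
x_k=\bar v-\sum_{j\in W_k}A_j^Ty_j,\qquad z_k=A_kx_k+B_ks_k,\qquad \|d_k\|^2=\|x_k-x_{k-1}\|^2+\|s_k\|^2 .
\end{equation}
The matrix $[A_k\ B_k]$ has orthonormal rows, so
\begin{equation}\label{lift}
\|A_kx+B_ks\|^2\le\|x\|^2+\|s\|^2\quad\text{for all }x,s .
\end{equation}
Finally, \eqref{basic} gives, for $k\ge\ell$ and $j\in W_k$,
\begin{equation}\label{zx}
\|z_j-A_jx_k\|\le\|s_j\|+\|x_j-x_k\|\le\sqrt\ell\,\Delta_k .
\end{equation}

\section{An energy estimate for nonconvex data}\label{sec3}

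\subsection{A sharp inequality for sequences}

For an integer $m\ge1$, let $S_m(\theta)=\sin(m\theta)/\sin\theta$, extended continuously to $\R$.

\begin{lemma}\label{lem-trig}
For every $\theta\in\R$,
\[
\ell-1+S_\ell(\theta)^2-S_{\ell-1}(\theta)^2\ge\ell\,\tau_\ell\,S_\ell(\theta)^2 .
\]
\end{lemma}
\begin{proof}
By continuity we may assume $\sin\ell\theta\ne0$. Put $m=\ell-1$ and $h(\theta)=m\sin^2\theta-\sin^2m\theta$. The claim is that $g(\theta):=1+h(\theta)/\sin^2\ell\theta$ is at least $\ell\tau_\ell$. We have
\[
h'(\theta)=-2m\cos(\ell\theta)\sin((m-1)\theta),\qquad \sin((m-1)\theta)\sin\ell\theta=\sin^2m\theta-\sin^2\theta .
\]
Therefore
\[
g'(\theta)=\frac{h'(\theta)\sin\ell\theta-2\ell h(\theta)\cos\ell\theta}{\sin^3\ell\theta}
=-2\cot(\ell\theta)\,\frac{m^2\sin^2\theta-\sin^2m\theta}{\sin^2\ell\theta}.
\]
The last fraction is nonnegative because $|\sin m\theta|\le m|\sin\theta|$. On each interval $(j\pi/\ell,(j+1)\pi/\ell)$, the function $g$ is thus smallest at the midpoint $\theta_j=(2j+1)\pi/(2\ell)$. There $\sin^2\ell\theta_j=1$ and $\sin^2m\theta_j=\cos^2\theta_j$, so $g(\theta_j)=\ell\sin^2\theta_j\ge\ell\tau_\ell$.
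\end{proof}

Given numbers $\rho_i\ge0$, a number $b\ge0$ and a sequence $(\xi_k)$ in $\R^n$, set
\begin{equation}\label{q}
u_k=\xi_k-\xi_{k-1},\quad e_k=\xi_k-\xi_{k-\ell},\quad
q_k(\xi)=\tfrac12\|u_k\|^2+b\ip{u_k}{e_k}-(b+\tfrac12)\rho_k\|e_k\|^2 .
\end{equation}

\begin{lemma}\label{lem-pos}
Suppose that all $\rho_i$ equal some $\rho<\tau_\ell$, or that $\sum_i\rho_i<1/\ell$. Then there are $b\ge0$ and $\epsilon_0>0$, depending only on $\ell$ and the $\rho_i$, such that
\[
\sum_{k\in\mathbb Z}q_k(\xi)\ge\epsilon_0\sum_{k\in\mathbb Z}\|u_k\|^2
\]
for every sequence $(\xi_k)_{k\in\mathbb Z}$ for which the right-hand side is finite.
\end{lemma}
\begin{proof}
In the second case take $b=0$. Since $e_k=\sum_{j\in W_k}u_j$, the Cauchy--Schwarz inequality gives $\sum_k\rho_k\|e_k\|^2\le\ell(\sum_i\rho_i)\sum_k\|u_k\|^2$, which suffices.

In the first case write $2\ip{u_k}{e_k}=\|u_k\|^2+\|e_k\|^2-\|e_k-u_k\|^2$. The vectors $e_k$ and $e_k-u_k$ are sums of $\ell$ and of $\ell-1$ consecutive increments. At frequency $2\theta$, these sums are Fourier multipliers of modulus $|S_\ell(\theta)|$ and $|S_{\ell-1}(\theta)|$. By Parseval's identity, it is enough to choose $b$ so that the continuous periodic function
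\[
\Lambda=1+b\,(1+S_\ell^2-S_{\ell-1}^2)-(2b+1)\rho S_\ell^2
\]
is positive. If $\ell=2$, then $b=\rho/(1-2\rho)$ gives $\Lambda\equiv1$. If $\ell\ge3$, take $b=1/(\ell-2)$. Lemma~\ref{lem-trig} yields
\[
(\ell-2)\Lambda=\ell-1+S_\ell^2-S_{\ell-1}^2-\ell\rho S_\ell^2\ge\ell(\tau_\ell-\rho)S_\ell^2 .
\]
Hence $\Lambda>0$ wherever $S_\ell\neq0$. At a zero of $S_\ell$ we have $S_{\ell-1}^2=1$, and so $\Lambda=1$.
\end{proof}

\subsection{The energy estimate}

For $p\in\dom F$ and $k\ge\ell$, define
\begin{equation}\label{E}
\beta_j(p)=f_j(A_jp)-f_j(z_j)-\ip{y_j}{A_jp-z_j},\qquad
E_k(p)=\tfrac12\|x_k-p\|^2+\sum_{j\in W_k}\beta_j(p).
\end{equation}
For convex data, $E_k(p)$ is a duality gap and is nonincreasing. The next result replaces this monotonicity.

\begin{proposition}[energy estimate]\label{prop-energy}
Let $(\rho_1,\ldots,\rho_\ell)$ be subcritical. There are $\epsilon,c_0>0$, depending only on this vector, with the following property. If $\ell\le M\le N$ and $\kappa_k(z_k,y_k)\le\rho_k$ for $M-\ell<k\le N$, then
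\begin{equation}\label{energy}
\epsilon\Big(\|x_N-p\|^2+\sum_{k=M-\ell+1}^{N}\|d_k\|^2\Big)\le E_M(p)+c_0\Delta_M^2\quad\text{for all }p\in\dom F .
\end{equation}
\end{proposition}
\begin{proof}
In the first case of \eqref{subcrit}, replace each $\rho_i$ by their maximum. Take $b$ and $\epsilon_0$ from Lemma~\ref{lem-pos}, and put $\varrho=\sum_i\rho_i<1$. We omit $p$ from the notation.

\emph{One step.} Let $M<k\le N$, and write $u_k=x_k-x_{k-1}$ and $e_k=x_k-x_{k-\ell}$. Then
\begin{align*}
\tfrac12\|x_{k-1}-p\|^2-\tfrac12\|x_k-p\|^2&=\tfrac12\|u_k\|^2+\ip{d_k}{A_kx_k-A_kp},\\
\beta_{k-\ell}-\beta_k&=f_k(z_k)-f_k(z_{k-\ell})-\ip{y_{k-\ell}}{z_k-z_{k-\ell}}+\ip{d_k}{A_kp-z_k}.
\end{align*}
By \eqref{basic} we have $\ip{d_k}{A_kx_k-z_k}=\|s_k\|^2$ and $z_k-z_{k-\ell}=A_ke_k+B_k(s_k-s_{k-\ell})$. Add the two identities, and use \eqref{curv} at step $k-\ell$ together with \eqref{lift}. This gives
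\begin{equation}\label{one}
E_{k-1}-E_k\ge\tfrac12\|u_k\|^2+\|s_k\|^2-\tfrac{\rho_k}{2}\big(\|e_k\|^2+\|s_k-s_{k-\ell}\|^2\big).
\end{equation}
Adding \eqref{curv} at steps $k$ and $k-\ell$ gives $\ip{d_k}{z_k-z_{k-\ell}}\ge-\rho_k\|z_k-z_{k-\ell}\|^2$. Hence
\begin{equation}\label{two}
0\ge\ip{u_k}{e_k}+\ip{s_k}{s_k-s_{k-\ell}}-\rho_k\big(\|e_k\|^2+\|s_k-s_{k-\ell}\|^2\big).
\end{equation}
Adding $b$ times \eqref{two} to \eqref{one}, we obtain $E_{k-1}-E_k\ge q_k(x)+r_k$, where
\[
r_k=\|s_k\|^2+\tfrac b2\big(\|s_k\|^2-\|s_{k-\ell}\|^2\big)+\big(\tfrac b2-(b+\tfrac12)\rho_k\big)\|s_k-s_{k-\ell}\|^2 .
\]

\emph{Summation.} Since every $\rho_k<1/2$, the last coefficient is at least $-\nu$ for some $\nu\in[0,1/4)$ independent of $k$. Thus
\[
r_k\ge(1+\tfrac b2-2\nu)\|s_k\|^2-(\tfrac b2+2\nu)\|s_{k-\ell}\|^2 .
\]
For a sequence $\xi$, put $V_k(\xi)=\frac12\|\xi_k-p\|^2-\frac12\sum_{j\in W_k}\rho_j\|\xi_j-p\|^2$. By \eqref{curv} and \eqref{lift} we have $\beta_j\ge-\frac{\rho_j}2(\|x_j-p\|^2+\|s_j\|^2)$, so
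\[
E_N\ge V_N(x)-\tfrac14\sum_{j\in W_N}\|s_j\|^2 .
\]
Sum $E_{k-1}-E_k\ge q_k(x)+r_k$ over $M<k\le N$ and insert these two bounds. For $k>M$, the total coefficient of $\|s_k\|^2$ is $1-4\nu$ if $k\notin W_N$, and at least $1/4$ if $k\in W_N$. With $\epsilon_1=\min\{1-4\nu,1/4\}$ and a constant $c_1$, we get
\begin{equation}\label{three}
E_M+c_1\Delta_M^2\ge V_N(x)+\sum_{k=M+1}^Nq_k(x)+\epsilon_1\sum_{k=M+1}^N\|s_k\|^2 .
\end{equation}

\emph{Continuation.} Lemma~\ref{lem-pos} does not apply to the finite sum in \eqref{three}, and $V_N(x)$ may be negative. We handle both difficulties by extending the sequence. Let $\xi_k=x_k$ for $M-\ell<k\le N$, and let $\xi_k=x_{M-\ell+1}$ for smaller $k$. For $k>N$, define $\xi_k$ by
\begin{equation}\label{cont}
\xi_k-\xi_{k-1}=\rho_k(\xi_k-\xi_{k-\ell}),
\end{equation}
which is uniquely solvable because $\rho_k<1$. From now on $u_k$ and $e_k$ refer to $\xi$.

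For $k\ge N+\ell$ we have $e_k=\sum_{j\in W_k}\rho_je_j$. As $\varrho<1$, this implies $\|e_k\|\le\varrho\max_{k-\ell<j<k}\|e_j\|$. So the increments decay geometrically, and $\xi_k$ has a limit $\xi_\infty$. For $k>N$, the relation $u_k=\rho_ke_k$ gives
\[
V_{k-1}(\xi)-V_k(\xi)=\tfrac12\|u_k\|^2-\tfrac{\rho_k}2\|e_k\|^2-\ip{u_k-\rho_ke_k}{\xi_k-p}=q_k(\xi).
\]
Therefore $V_N(x)=\sum_{k>N}q_k(\xi)+\frac{1-\varrho}2\|\xi_\infty-p\|^2$. Moreover, $\sum_{k\le M}q_k(\xi)$ involves only the increments with indices in $W_M$, so it is at most $c_2\Delta_M^2$ for a constant $c_2$. Now \eqref{three} and Lemma~\ref{lem-pos} yield
\begin{equation}\label{four}
E_M+(c_1+c_2)\Delta_M^2\ge\frac{1-\varrho}2\|\xi_\infty-p\|^2+\epsilon_0\sum_{k\in\mathbb Z}\|u_k\|^2+\epsilon_1\sum_{k=M+1}^N\|s_k\|^2 .
\end{equation}

By \eqref{cont}, the vector $\xi_k-\sum_{j\in W_k}\rho_j\xi_j$ is constant for $k\ge N$. Hence
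\[
(1-\varrho)(\xi_\infty-x_N)=\sum_{j\in W_N}\rho_j(\xi_N-\xi_j),
\]
and so $\|\xi_\infty-x_N\|^2\le\ell(1-\varrho)^{-2}\sum_k\|u_k\|^2$. Combine this with \eqref{four} and the last identity in \eqref{basic}, and add $\Delta_M^2$ to both sides. The result is \eqref{energy}.
\end{proof}

\section{Convergence and the exact threshold}\label{sec4}

\subsection{Global convergence}

\begin{theorem}[convergence for arbitrary closed data]\label{thm-main}
Consider \eqref{P} and a run of Algorithm~\ref{alg}. Suppose that
\[
\limsup_{t\to\infty}\kappa_i^t<\tau_\ell\quad\text{for }i=1,\ldots,\ell,
\]
or, more generally, that these $\ell$ upper limits form a subcritical vector. Then \eqref{P} has a unique global solution $x^*$. Moreover, $x_i^t\to x^*$ and $z_i^t\to A_ix^*$ for every $i$, and $\sum_t\|\bm y^{t+1}-\bm y^t\|^2<\infty$.
\end{theorem}
\begin{proof}
The inequalities in \eqref{subcrit} are strict, so there is a subcritical $(\rho_i)$ with $\kappa_i^t\le\rho_i$ for all large $t$. Thus \eqref{energy} holds for all large $M$ and all $N\ge M$. Fixing $M$ and $p$, we see that $\{x_k\}$ is bounded and that $\sum_k\|d_k\|^2<\infty$.

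Put $D_t=\Delta_{t\ell}=\|\bm y^t-\bm y^{t-1}\|$. Since $\sum_tD_t^2<\infty$, we have $\|\bm y^t\|=O(\sqrt t)$ and $\liminf_t\sqrt t\,D_t=0$. As in \cite{BD}, we can therefore choose a subsequence along which $\|\bm y^t\|D_t\to0$ and $x^t$ tends to some $x^*$. By \eqref{zx}, $z_i^t\to A_ix^*$ along this subsequence.

The first identity in \eqref{basic} allows us to rewrite \eqref{E} as
\begin{equation}\label{gap}
E_{t\ell}(p)=F(p)-\Big[\tfrac12\|x^t-\bar v\|^2+\sum_if_i(z_i^t)\Big]+\sum_i\ip{y_i^t}{z_i^t-A_ix^t}.
\end{equation}
Along the subsequence, the last sum tends to zero by \eqref{zx}. The lower limit of the bracket is at least $F(x^*)$, because the $f_i$ are closed. Hence
\begin{equation}\label{limsup}
\limsup E_{t\ell}(p)\le F(p)-F(x^*)\quad\text{along the subsequence.}
\end{equation}
Taking $M=N=t\ell$ in \eqref{energy}, we conclude that $F(p)\ge F(x^*)+\epsilon\|p-x^*\|^2$ for all $p\in\dom F$. So $x^*$ lies in $\dom F$ and is the unique minimizer of $F$.

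Now take $p=x^*$. By \eqref{energy} and \eqref{limsup}, $\sup_{N\ge t\ell}\|x_N-x^*\|\to0$ along the subsequence. Thus the whole sequence $\{x_k\}$ converges to $x^*$, and \eqref{zx} gives $z_i^t\to A_ix^*$.
\end{proof}

We say that Algorithm~\ref{alg} \emph{tolerates} $(\rho_1,\ldots,\rho_\ell)\in[0,1)^\ell$ if the following holds. In every instance of \eqref{P} with $\gamma_if_i$ being $\rho_i$-weakly convex for each $i$, and in every run, all the sequences $\{x_i^t\}$ converge to a solution.

\begin{theorem}[the exact threshold]\label{thm-weak}\leavevmode
\begin{enumerate}[{\rm(i)}]
\item Algorithm~\ref{alg} tolerates $(\rho,\ldots,\rho)$ if and only if $\rho<\sin^2\frac{\pi}{2\ell}$.
\item It tolerates $(\rho_1,\ldots,\rho_\ell)$ if $\sum_i\rho_i<1/\ell$. It does not if
\begin{equation}\label{secant}
\prod_{i=1}^\ell\max\{1-2\rho_i,0\}\le\cos^\ell\frac\pi\ell ,
\end{equation}
and in particular it does not if $\sum_i\rho_i\ge\pi^2/(4\ell)$.
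\end{enumerate}
The failures occur already in $\R^2$, with $A_i=I$ and the standard start.
\end{theorem}
\begin{proof}
The positive assertions follow from Theorem~\ref{thm-main} and Example~\ref{ex-kappa}(i). Since $1-2\tau_\ell=\cos(\pi/\ell)$, the arithmetic--geometric mean inequality shows that \eqref{secant} holds whenever $\sum_i\rho_i\ge\ell\tau_\ell$. It therefore remains to construct a divergent run under \eqref{secant}.

We are free to decrease the $\rho_i$. After doing so, we can find $r_0,\ldots,r_\ell\ge0$, not all zero, with
\begin{equation}\label{radii}
r_\ell=r_0,\qquad(1-2\rho_i)r_i=r_{i-1}\cos\frac\pi\ell\quad(i=1,\ldots,\ell).
\end{equation}
Indeed, if $\ell\ge3$, scale the $\rho_i$ down until \eqref{secant} is an equality, and solve the recursion from $r_0=1$. If $\ell=2$, replace $\rho_i$ by $\min\{\rho_i,1/2\}$. Then set $r_i=1$ when $\rho_i=1/2$ and $r_i=0$ otherwise.

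Let $a_k=(\cos\frac{k\pi}\ell,\sin\frac{k\pi}\ell)$, so that $a_{k+\ell}=-a_k$. Take $\bar v=r_0a_0$. Define
\[
f_i(\lambda a_i)=-\tfrac{\rho_i}2(\lambda+r_i)^2\quad(\lambda\in\R),
\]
with $f_i=\infty$ off the line $\R a_i$. This function is $\rho_i$-weakly convex, and $0\in\dom F$. We have $\prox_{f_i}(w)=\{\lambda a_i\}$, where $(1-\rho_i)\lambda=\ip{w}{a_i}+\rho_ir_i$. By \eqref{radii}, this mapping sends $r_{i-1}a_{i-1}$ to $r_ia_i$. It also fixes $-r_ia_i$.

The first sweep thus gives $x_i^1=r_ia_i$ and $y_i^1=r_{i-1}a_{i-1}-r_ia_i$, and it ends at $x^1=-\bar v$. In the second sweep, the argument of $\prox_{f_i}$ is $-r_{i-1}a_{i-1}+y_i^1=-r_ia_i$. Hence $x_i^2=-r_ia_i$ and $y_i^2=0$. The run has returned to its initial state, so it repeats this nonconstant cycle forever.
\end{proof}

\begin{remark}\leavevmode
\begin{enumerate}[(i)]
\item For unequal moduli and $\ell\ge3$, Theorem~\ref{thm-weak} locates the critical value of $\sum_i\rho_i$ only up to the factor $\pi^2/4$. We have not proved that \eqref{secant} is the only obstruction. Its negation has the form of the secant criterion for cyclic feedback systems \cite{AS}.
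\item Theorem~\ref{thm-weak} holds in Hilbert spaces, with strong convergence. Section~\ref{sec3} does not use the dimension, and in the proof of Theorem~\ref{thm-main} a weakly convergent subsequence now suffices. Indeed, the bracket in \eqref{gap} differs by $o(1)$ from
\[
\Big(\tfrac12\|x^t-\bar v\|^2-\sum_i\tfrac{\rho_i}2\|A_ix^t\|^2\Big)+\sum_i\Big(f_i(z_i^t)+\tfrac{\rho_i}2\|z_i^t\|^2\Big),
\]
and each term in parentheses is a closed convex function of its argument.
\item Let $A_i=I$. The parallel version of Dykstra's algorithm is the two-term method on $(\R^n)^\ell$ with squared norm $\ell^{-1}\sum_i\|x_i\|^2$. Its two terms are $\sum_if_i(x_i)$ and the indicator of the diagonal. By Theorem~\ref{thm-weak}, it converges for $\rho$-weakly convex $f_i$ whenever $\rho<1/(2\ell)$. For $\ell\ge5$ this range is larger than that of the cyclic method.
\end{enumerate}
\end{remark}

The threshold is also attained by sets, and even by rank constraints.

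\begin{example}[cycling with $\sigma_2/\sigma_1=\tau_\ell$]\label{ex-rank}
Write $x=(\xi,w_1,\ldots,w_\ell)\in(\R^2)^{\ell+1}$. Let $a_k$ be as above, and let $a_k^\perp$ be its rotation by $\pi/2$. Let each $C_i$ be the set of $3\times3$ matrices of rank at most one, and put
\[
A_ix=\begin{bmatrix}w_{i,1}&\ip{a_i}{\xi}/\sqrt2&0\\ \ip{a_i}{\xi}/\sqrt2&w_{i,2}&0\\0&0&\ip{a_i^\perp}{\xi}\end{bmatrix}.
\]
This map is isometric in $(\xi,w_i)$, so $\gamma_i=1$. Fix $c,s>0$ with $c^2+s^2=1$, and set $\varepsilon=\sqrt2\,cs$ and $\vartheta=\frac\varepsilon2\sin\frac\pi\ell$. Take $s$ so small that $\vartheta<\tau_\ell$. Define
\[
Z_\pm=\begin{bmatrix}c^2&\pm cs&0\\ \pm cs&s^2&0\\0&0&0\end{bmatrix},\qquad
Y_\pm=\begin{bmatrix}\tau_\ell s^2&\mp\tau_\ell cs&0\\ \mp\tau_\ell cs&\tau_\ell c^2&0\\0&0&\mp\vartheta\end{bmatrix}.
\]
The matrix $Z_\pm+Y_\pm$ has singular values $1,\tau_\ell,\vartheta$, and its unique projection onto $C_i$ is $Z_\pm$. Since $a_{i-1}-a_i=-2\tau_\ell a_i-\sin(\pi/\ell)a_i^\perp$, we also have
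\[
A_i\big(\varepsilon(a_{i-1}-a_i),0,\ldots,0\big)=Y_+-Y_- .
\]
Start from $y_i^0=Y_-$, and choose $\bar v$ so that $x^0$ has $\xi=\varepsilon a_0$ and all $w_i=(c^2,s^2)$. By induction, the matrix being projected is $Z_++Y_+$ in odd sweeps and $Z_-+Y_-$ in even sweeps. The $w_i$ never change, and the first component of $x_k$ is $\varepsilon a_k$. Thus $\kappa_i^t=\tau_\ell$ for all $i$ and $t$, while $\{x^t\}$ alternates between two distinct points.
\end{example}

\subsection{Attracting solutions}

For sets, the hypothesis of Theorem~\ref{thm-main} concerns the run. We now derive it from a condition at a single point. Let $\hat x$ be feasible for \eqref{BA}, let $\hat v\in\R^n$, and consider the multiplier set
\[
\hat Y=\Big\{\bm y:\ y_i\in\N_{C_i}(A_i\hat x)\ \text{for all }i,\quad\sum_iA_i^Ty_i=\hat v-\hat x\Big\}.
\]

\begin{theorem}[attraction below the threshold]\label{thm-attract}
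Consider \eqref{BA}. Suppose that $\hat Y$ is nonempty and bounded, and that for some $\rho<\tau_\ell$, some $\eta>0$ and all $i$,
\begin{equation}\label{local}
\kappa_i(z,y_i)\le\rho\quad\text{whenever}\quad z\in C_i,\ \ y_i\in\N_{C_i}(z),\ \ \|z-A_i\hat x\|\le\eta,\ \ \dist(\bm y,\hat Y)\le\eta .
\end{equation}
If $\|\bar v-\hat v\|$ and $\dist(\bm y^0,\hat Y)$ are small enough, then in every run $\{\bm y^t\}$ is bounded and $\kappa_i^t\le\rho$ for all $i$ and $t$. In particular, $x^t$ converges to the unique global solution of \eqref{BA}.
\end{theorem}
\begin{proof}
We first note that if $\kappa_i(z,y)\le\rho$ and $z^+\in\Proj_{C_i}(z+y+h)$, then
\begin{equation}\label{calm}
\|z^+-z\|\le2\|h\|/(1-\rho).
\end{equation}
Indeed, $\|z^+-z\|^2\le2\ip{y+h}{z^+-z}\le\rho\|z^+-z\|^2+2\|h\|\|z^+-z\|$.

Let $\bm y_{(k)}$ be the tuple of dual variables after step $k$. Call step $k$ \emph{good} if $\|z_k-A_k\hat x\|\le\eta$ and $\dist(\bm y_{(k)},\hat Y)\le\eta$. A good step has ratio at most $\rho$, so it suffices to show that all steps are good.

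Suppose not. Since $\hat Y$ is compact, there is then a sequence of runs, each with a bad step, along which $\bar v\to\hat v$ and $\bm y^0\to\hat{\bm y}\in\hat Y$. All limits below are taken along this sequence of runs. We have $x_0\to\hat x$. Applying \eqref{calm} with $(z,y)=(A_i\hat x,\hat y_i)$ for $i=1,\ldots,\ell$ in turn gives $z_i\to A_i\hat x$, $d_i\to0$ and $x_i\to\hat x$. Hence the first $\ell$ steps are eventually good, and $E_\ell(\hat x)+c_0\Delta_\ell^2\to0$.

Let $N+1>\ell$ be the first bad step; $N$ depends on the run. Proposition~\ref{prop-energy} with $M=\ell$ and $p=\hat x$ gives $x_N\to\hat x$ and $\Delta_N\to0$. By \eqref{zx}, $\max_{j\in W_N}\|z_j-A_j\hat x\|\to0$. The tuples $\bm y_{(N)}$ are bounded. By \eqref{basic} and the closedness of the graphs of the $\N_{C_i}$, all their cluster points lie in $\hat Y$. Thus $\dist(\bm y_{(N)},\hat Y)\to0$.

Finally, apply \eqref{calm} with $(z,y)=(z_{N+1-\ell},y_{N+1-\ell})$ and $h=A_{N+1}x_N-z_{N+1-\ell}$, which tends to zero. We get $z_{N+1}-A_{N+1}\hat x\to0$ and $d_{N+1}\to0$. So step $N+1$ is eventually good, a contradiction.
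\end{proof}

By Example~\ref{ex-kappa}, condition \eqref{local} holds for sets of reach $R_i$ if $\gamma_i\|y_i\|<\tau_\ell R_i$ on $\hat Y$. For rank constraints with $A_i\hat x$ of the maximal allowed rank $r_i$, it holds if $\gamma_i\sigma_1(y_i)<\tau_\ell\,\sigma_{r_i}(A_i\hat x)$ on $\hat Y$. The case $\hat v=\hat x$, $\hat Y=\{0\}$ covers the standard start near a transversal intersection.

The next example shows that $\tau_\ell$ is optimal in Theorem~\ref{thm-attract}, even for smooth sets with independent normal spaces. It also shows that Theorem~\ref{thm-main} cannot be improved for sets by insisting on the standard start.

\begin{example}[failure above the threshold]\label{ex-smooth}
Fix $\rho\in(\tau_\ell,1)$. Choose $\psi>0$ so small that
\[
\mu:=\tau_\ell+\tfrac12\sin\tfrac\pi\ell\,\tan\psi<\rho,\qquad H:=\tfrac12\sin\tfrac\pi\ell\,\cot\psi-\tau_\ell>\mu .
\]
Let $p_i,n_i\in\R^2$ be the unit vectors at angles $\frac{i\pi}\ell+\psi$ and $\frac{i\pi}\ell+\psi-\frac\pi2$, and put $Q_i=-\mu p_ip_i^T+Hn_in_i^T$. Then
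\begin{equation}\label{Q}
(I+2Q_i)a_i=\cos(\tfrac\pi\ell+\psi)\,p_i+\sin(\tfrac\pi\ell+\psi)\,n_i=a_{i-1}.
\end{equation}
For small $\xi\in\R^2$, define
\[
g_i(\xi)=\Big(\sqrt{1-\mu\ip{p_i}{\xi}^2},\ \sqrt H\ip{n_i}{\xi}\Big),\qquad\text{so that}\qquad\|g_i(\xi)\|^2=1+\ip{\xi}{Q_i\xi}.
\]
Since $\|D^2g_i(0)\|=\mu$, there are $r>0$ and $L<\rho$ with $\|D^2g_i(\xi)\|\le L$ for $\|\xi\|\le2r$. In $(\R^2)^{\ell+1}$, take $A_i=I$ and
\[
C_i=\{(\xi,w_1,\ldots,w_\ell):\ \|\xi\|\le r,\ w_i=g_i(\xi)\}.
\]

At a point $z\in C_i$ with $\|\xi\|<r$, Taylor's formula gives $\kappa_i(z,y)\le L\|y\|$ for every normal $y$. Such a normal is determined by its $w_i$-component, and its other $w$-components vanish. So the normal spaces are independent. Take $\hat v=0$ and $\hat x=(0,g_1(0),\ldots,g_\ell(0))$. This is the nearest feasible point, because $\sum_iQ_i=\frac\ell2(H-\mu)I$. The set $\hat Y$ is a single tuple $\hat{\bm y}$, where the only nonzero component of $\hat y_i$ is $w_i=(-1,0)$. Hence \eqref{local} holds with the present $\rho$.

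Run the algorithm with $\bar v=0$ and $y_i^0=\hat y_i-\varepsilon(Q_ia_i,0,\ldots,0)$, where $0<\varepsilon<r$. The point projected onto $C_i$ is $\bar v$ minus the other dual variables, so its $w_i$-component is always zero. If its first component is $\xi'$, then the first component of its projection minimizes the strongly convex function $\|\xi-\xi'\|^2+\ip{\xi}{Q_i\xi}$ over $\|\xi\|\le r$. This minimizer is $(I+Q_i)^{-1}\xi'$ whenever that vector has norm at most $r$.

By \eqref{Q}, the first component of $x^0$ is $\frac\varepsilon2\sum_i(a_{i-1}-a_i)=\varepsilon a_0$. By \eqref{Q} and induction, the first components of $x_k$ and $y_k$ are $\varepsilon a_k$ and $\varepsilon Q_ka_k$. So the run does not converge, however small $\varepsilon$ is.

For the standard start, replace $g_i$ by $g_i(\cdot+\varepsilon a_i)$ and take $\bar v=(\varepsilon a_0,0,\ldots,0)$. The first component of the projection now solves $\xi+Q_i(\xi+\varepsilon a_i)=\xi'$. This map sends $\varepsilon a_{i-1}$ to $\varepsilon a_i$ and fixes $-\varepsilon a_i$. The first components therefore cycle as in the proof of Theorem~\ref{thm-weak}. Since $\sup_k\|y_k\|\to1$ as $\varepsilon\to0$, all ratios of this divergent run are less than $\rho$ for small $\varepsilon$.
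\end{example}

\section{Convergence rate analysis}\label{sec5}

We use the following notion from \cite[Definition~4.1]{WP}. Let $\alpha\in(0,1]$. A closed set $C$ is \emph{$C^{1,\alpha}$-cone reducible} at $\hat z\in C$ if it coincides near $\hat z$ with $\Xi^{-1}(K)$. Here $K$ is a closed convex pointed cone, $\Xi(\hat z)=0$, the derivative $D\Xi$ is $\alpha$-H\"older continuous near $\hat z$, and $D\Xi(\hat z)$ is surjective. The set need not be convex. For instance, $C^2$ manifolds are $C^{1,1}$-cone reducible, and hence so is the set of matrices of rank at most $r$ at each point of rank $r$.

\begin{lemma}\label{lem-chart}
Let $C_i$ be $C^{1,\alpha}$-cone reducible at $\hat z$.
\begin{enumerate}[{\rm(i)}]
\item There are a closed convex cone $T$ and a local $C^{1,\alpha}$ diffeomorphism $\Psi$, with $\Psi(0)=\hat z$ and $D\Psi(0)=I$, that maps $T$ near $0$ onto $C_i$ near $\hat z$. Moreover, $\N_{C_i}(\hat z)$ is the polar cone $T^\circ$.
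\item If $\alpha=1$ or $C_i$ is convex, then $\kappa_i(\hat z,\cdot)$ is upper semicontinuous on $\N_{C_i}(\hat z)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Assume that $\hat z=0$. Let $J=D\Xi(0)$, and let $J^+$ be a right inverse of $J$. The map $\Phi(z)=J^+\Xi(z)+(I-J^+J)z$ satisfies $D\Phi(0)=I$ and $J\Phi=\Xi$. Take $\Psi=\Phi^{-1}$ and $T=J^{-1}K$. The formula for the normal cone follows by a change of coordinates \cite[Exercise~6.7]{RW}. This proves (i).

If $C_i$ is convex, then $\kappa_i(0,\cdot)$ vanishes on the normal cone. So let $\alpha=1$, and suppose that (ii) fails. Then there are $y^\nu\to y$ in $T^\circ$, a number $\rho'>\rho:=\kappa_i(0,y)$ and points $z^\nu\in C_i$ with
\begin{equation}\label{usc}
\ip{y^\nu}{z^\nu}>\tfrac{\rho'}2\|z^\nu\|^2 .
\end{equation}
Subtracting $\ip{y}{z^\nu}\le\frac\rho2\|z^\nu\|^2$ shows that $z^\nu\to0$. Write $z^\nu=\Psi(\lambda_\nu h^\nu)$ with $0<\lambda_\nu\to0$ and unit vectors $h^\nu\in T$. Passing to a subsequence, we may assume that $h^\nu\to h\in T$. Inequality \eqref{usc} gives $\ip yh\ge0$, so $\ip yh=0$.

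The remainder $R=\Psi-I$ satisfies $\|DR(w)\|=O(\|w\|)$. Since $\ip{y^\nu}{h^\nu}\le0$, we obtain
\[
\ip{y^\nu}{z^\nu}\le\ip{y^\nu}{R(\lambda_\nu h^\nu)}
=\ip{y}{R(\lambda_\nu h)}+o(\lambda_\nu^2)
=\ip{y}{\Psi(\lambda_\nu h)}+o(\lambda_\nu^2)\le\tfrac\rho2\lambda_\nu^2+o(\lambda_\nu^2).
\]
As $\|z^\nu\|/\lambda_\nu\to1$, this contradicts \eqref{usc}.
\end{proof}

The next theorem assumes that $\{\bm y^t\}$ is bounded. This holds in the setting of Theorem~\ref{thm-attract}. For \eqref{BA}, it also holds if $\bm y=0$ is the only tuple with $y_i\in\N_{C_i}(A_ix^*)$ and $\sum_iA_i^Ty_i=0$, as one sees by normalizing an unbounded subsequence.

\begin{theorem}[rates below the threshold]\label{thm-rate}
Under the hypothesis of Theorem~\ref{thm-main}, suppose that $\{\bm y^t\}$ is bounded. Then $\|x^t-x^*\|=O(t^{-1/2})$. Suppose in addition that $f_i=\delta_{C_i}$ for all $i$ and that the strict complementarity condition
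\begin{equation}\label{SC}
\bar v-x^*\in\ri\sum_{i=1}^\ell A_i^T\N_{C_i}(A_ix^*)
\end{equation}
holds. Then the following statements hold.
\begin{enumerate}[{\rm(i)}]
\item If each $C_i$ is $C^{1,1}$-cone reducible at $A_ix^*$, then $\{x^t\}$ and $\{\bm y^t\}$ converge R-linearly.
\item Let $\alpha\in(0,1)$. If each $C_i$ is either as in {\rm(i)}, or convex and $C^{1,\alpha}$-cone reducible at $A_ix^*$, then $\bm y^t$ has a limit $\bm y^\infty$ and
\[
\|x^t-x^*\|=O\big(t^{-\frac{1+\alpha}{2(1-\alpha)}}\big),\qquad\|\bm y^t-\bm y^\infty\|=O\big(t^{-\frac{\alpha}{1-\alpha}}\big).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Throughout, $t$ is large and $c$ denotes positive constants independent of $t$. Take $(\rho_i)$ and $D_t$ as in the proof of Theorem~\ref{thm-main}, and fix $\varrho'$ with $\sum_i\rho_i<\varrho'<1$. Put
\[
G_t=E_{t\ell}(x^*)+c_0D_t^2,\qquad U_t=\sum_{j\ge t}D_j^2 .
\]
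Proposition~\ref{prop-energy} gives
\begin{equation}\label{GU}
U_t\le cG_t,\qquad\sup_{j\ge t}\|x^j-x^*\|^2\le cG_t .
\end{equation}
We will prove that
\begin{equation}\label{KL}
G_t\le cD_t^{1+\alpha},
\end{equation}
where we take $\alpha=0$ for the first assertion and $\alpha=1$ for (i).

\emph{Comparison with a multiplier.} Let $\bm y^*$ satisfy
\begin{equation}\label{mult}
\sum_iA_i^Ty_i^*=\bar v-x^*,\qquad\sum_i\kappa_i^*\le\varrho',\quad\text{where }\kappa_i^*:=\kappa_i(A_ix^*,y_i^*).
\end{equation}
Write $\beta_i^t=\beta_{(t-1)\ell+i}(x^*)$. By \eqref{curv} at $(A_ix^*,y_i^*)$,
\[
\beta_i^t\le\ip{y_i^t-y_i^*}{z_i^t-A_ix^*}+\tfrac{\kappa_i^*}2\|z_i^t-A_ix^*\|^2 .
\]
Sum over $i$, and use \eqref{zx} and $\sum_iA_i^T(y_i^t-y_i^*)=x^*-x^t$. This gives
\[
E_{t\ell}(x^*)\le-\tfrac12\|x^t-x^*\|^2+\ell\|\bm y^t-\bm y^*\|D_t+\tfrac{\varrho'}2\big(\|x^t-x^*\|+\sqrt\ell D_t\big)^2 .
\]
Since $\varrho'<1$, it follows that
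\begin{equation}\label{compare}
G_t\le c\big(\|\bm y^t-\bm y^*\|+D_t\big)D_t,
\end{equation}
with $c$ independent of $\bm y^*$. Passing to the limit in \eqref{basic} and \eqref{curv} shows that every cluster point $\bm y^*$ of $\{\bm y^t\}$ satisfies \eqref{mult}, with $\kappa_i^*\le\rho_i$. This proves \eqref{KL} for $\alpha=0$. In particular, $G_t\to0$.

\emph{Distance to the multiplier set.} Now consider (i) and (ii). By \eqref{zx} and \eqref{GU}, $\|z_i^t-A_ix^*\|^2\le cG_t$. Each $\beta_i^t$ is thus at least $-cG_t$, and their sum is at most $G_t$. Hence
\[
\ip{y_i^t}{z_i^t-A_ix^*}=\beta_i^t\le cG_t .
\]
Let $T$ and $\Psi$ be given by Lemma~\ref{lem-chart} at $A_ix^*$. If $y_i^t\notin T^\circ$, Moreau's decomposition provides a unit vector $h\in T$ with $\ip{y_i^t}{h}=\dist(y_i^t,T^\circ)$. For small $\lambda>0$, insert the point $z'=\Psi(\lambda h)=A_ix^*+\lambda h+O(\lambda^{1+\alpha})$ of $C_i$ into $\ip{y_i^t}{z'-z_i^t}\le\frac12\|z'-z_i^t\|^2$. We get
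\[
\lambda\dist(y_i^t,\N_{C_i}(A_ix^*))\le c(\lambda^{1+\alpha}+G_t).
\]
Take $\lambda=G_t^{1/(1+\alpha)}$, or let $\lambda\downarrow0$ if $G_t=0$. Together with \eqref{GU} and $\frac\alpha{1+\alpha}\le\frac12$, this gives
\begin{equation}\label{resid}
\sum_i\dist(y_i^t,\N_{C_i}(A_ix^*))+\|x^t-x^*\|+D_t\le cG_t^{\frac\alpha{1+\alpha}} .
\end{equation}

We now use \eqref{SC} in the same way as \cite[section~4]{WP}. Let $\mathcal L$ be the affine set $\{\bm y:\sum_iA_i^Ty_i=\bar v-x^*\}$, and let $\mathcal K=\prod_i\N_{C_i}(A_ix^*)$. Linear maps commute with taking relative interiors of convex sets, so \eqref{SC} means that $\mathcal L\cap\ri\mathcal K\ne\emptyset$. By \cite[Corollary~3]{BBL}, this implies $\dist(\cdot,\mathcal L\cap\mathcal K)\le c(\dist(\cdot,\mathcal L)+\dist(\cdot,\mathcal K))$ on bounded sets. Also, $\dist(\bm y^t,\mathcal L)\le c\|x^t-x^*\|$ by \eqref{basic}. So, by \eqref{resid}, the projection $\bar{\bm y}^t$ of $\bm y^t$ onto $\mathcal L\cap\mathcal K$ satisfies
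\[
\|\bm y^t-\bar{\bm y}^t\|\le cG_t^{\frac\alpha{1+\alpha}}\to0 .
\]
The bounded sequences $\{\bar{\bm y}^t\}$ and $\{\bm y^t\}$ thus have the same cluster points. Lemma~\ref{lem-chart}(ii) then shows that $\limsup_t\kappa_i(A_ix^*,\bar y_i^t)\le\rho_i$. Hence $\bar{\bm y}^t$ satisfies \eqref{mult} for large $t$. Using it in \eqref{compare} gives $G_t\le cG_t^{\alpha/(1+\alpha)}D_t$, which is \eqref{KL}.

\emph{The rates.} The rest is the usual treatment of a \L ojasiewicz-type recursion \cite{AB}. By \eqref{GU} and \eqref{KL},
\[
U_t^{\frac2{1+\alpha}}\le cD_t^2=c(U_t-U_{t+1}).
\]
If some $U_t=0$, the run is stationary from then on and there is nothing to prove. If $\alpha=1$, then $U_t$ decays geometrically. So do $D_t$, $G_t$ and $\|x^t-x^*\|$, and (i) follows.

Let $0\le\alpha<1$, and put $\omega=\frac{1-\alpha}{1+\alpha}$. By convexity of $s\mapsto s^{-\omega}$,
\[
U_{t+1}^{-\omega}-U_t^{-\omega}\ge\omega\,U_t^{-1-\omega}(U_t-U_{t+1})\ge\omega/c .
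\]
Hence $U_t=O(t^{-\frac{1+\alpha}{1-\alpha}})$. There is therefore an index $j\in[t/2,t]$ with $D_j=O(t^{-\frac1{1-\alpha}})$. Then \eqref{GU} and \eqref{KL} give
\[
\|x^t-x^*\|^2\le cD_j^{1+\alpha}=O\big(t^{-\frac{1+\alpha}{1-\alpha}}\big).
\]
Finally, $\sum_{j=t}^{2t-1}D_j\le\sqrt{tU_t}=O(t^{-\frac\alpha{1-\alpha}})$. For $\alpha>0$, summing over dyadic blocks gives the assertion on $\bm y^t$.
\end{proof}

\end{document}
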